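# Reproducing the Lasso from a Weighted Subsample: Sharp Block Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted subagging fits the Lasso to a small block of observations, with weights that sum to the full sample size $n$ and a penalty of the full-sample order. We ask when some choice of these weights returns exactly the Lasso of all $n$ observations. We answer this for Gaussian designs with any well-conditioned covariance, without an irrepresentable condition. Suppose that the Lasso selects $k$ of $p$ variables and, for illustration, that the covariates are independent. A block fixed in advance needs $4k\log(p/k)$ observations to first order. It also needs order $\sqrt n$ observations, however small $k$ is, and we find the limiting probability of success. The best block is much smaller: for large $k$ its size is asymptotic to $k\max\{1,\log(p/k)/\log(n/k)\}$. When $n\ge p^{1+\eta}$, its size is exactly $k+1$. The general bound previously available, from Carathéodory's theorem, is $p+1$.

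## 1. Introduction

A common way to handle a large data set is to let a few weighted observations stand in for all of it. The bag of little bootstraps (Kleiner et al., 2014) gives $N\ll n$ observations random weights that sum to $n$. Bradic (2013) applies this device to the Lasso in the linear model
$$Y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p}.$$
She argues that the resulting weighted sub-Lasso should be penalized at the full-sample level. She also compares its selected set with that of the full Lasso by transferring optimality conditions between the two problems.

This comparison raises a more basic question. *If the weights may be chosen freely, how many observations does a weighted sub-Lasso need in order to be the full Lasso?* For a prescribed block, the answer limits what any weighting rule can achieve. For the best block, it is the number of observations in which the fitted Lasso can be stored.

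The closest earlier results concern arbitrary data. Carathéodory's theorem, applied to the gradients of the losses, shows that $p+1$ weighted observations suffice. Hanneke et al. (2025) develop this argument for convex risk minimization and show that $2p$ observations suffice for minimum-norm least squares. Zhang (2026) and Liu and Wang (2026) study the worst-case loss below that budget. Maalouf et al. (2019) preserve the entire Lasso objective with $O(p^2)$ rows. None of these bounds gives a reduction when $p\ge n$. Sketching (Pilanci and Wainwright, 2015; Mai et al., 2023) can exploit sparsity, but its guarantees are approximate. Ma et al. (2018) select training subsets to improve estimation when the true parameter is known.

We prove three results. The first gives the probability that a prescribed block can reproduce the Lasso. The second gives the size of the smallest reproducing block, with its leading constant in general and its exact value in a wide range. The third shows which obstacles remain when only the signed support has to be matched. Two tools drive the proofs: an explicit description of the design given the Lasso solution, and the threshold theorem of Frankston et al. (2021).

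We write $\|\cdot\|$ for the Euclidean norm, $x_i$ for the $i$th row of $X$, and $X_A$ for the columns in $A$. The standard normal distribution function is $\Phi$, and "whp" means with probability tending to one as $p\to\infty$. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters $c_0,C_0,\eta,\delta$ introduced below.

Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 contain examples and a discussion. Sections 6–8 contain the proofs.

## 2. Reproducing Blocks

Let $\hat\beta$ minimize $\frac1{2n}\|Y-X\beta\|^2+\lambda\|\beta\|_1$. Denote its support by $A$, and put
$$k=|A|,\qquad s=\operatorname{sign}(\hat\beta_A),\qquad r=Y-X\hat\beta .$$
For a block $I\subseteq\{1,\dots,n\}$ and real weights $w_i>0$ with $\sum_{i\in I}w_i=n$, the weighted sub-Lasso is
$$\hat\beta_{I,w}=\arg\min_\beta\Big\{\frac1{2n}\sum_{i\in I}w_i(Y_i-x_i^T\beta)^2+\lambda\|\beta\|_1\Big\}.\tag{1}$$
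We say that $I$ **reproduces the Lasso** if $\hat\beta_{I,w}=\hat\beta$ for some such $w$. The weights may depend on all the data. Let $N^*$ be the smallest size of a reproducing block.

**Condition 1.** *The rows of $X$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$. The noise is $\mathcal N(0,\sigma^2I_n)$, independent of $X$. Moreover, $p^{1/C_0}\le n\le p^{C_0}$, and $\lambda$ is nonrandom with*
$$C_0^{-1}\sigma\sqrt{\log p/n}\le\lambda\le C_0\,\sigma\sqrt{\log p/n}.$$

**Condition 2.** *Let $\bar N=\min(n,p)^{1-c_0}$ for a fixed $c_0\in(0,1)$. Then $1\le k\le\bar N$ whp, and*
$$\|\hat\beta-\beta^*\|+n^{-1/2}\|X(\hat\beta-\beta^*)\|=o_P(\sigma).$$

Condition 2 says that the full Lasso is sparse and consistent. It need not select the correct variables. For example, the condition holds if $\beta^*$ has at most $\min(n,p)^{1-2c_0}$ nonzero entries, $\|\beta^*\|\ge\sigma$, and $\lambda$ is a sufficiently large multiple of $\sigma\sqrt{\log p/n}$ (Bickel et al., 2009; Belloni and Chernozhukov, 2013).

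Almost surely, the columns of every block of $X$ are in general position, and positive row weights preserve this property. Hence (1) has a unique solution for all $I$ and $w$ simultaneously (Tibshirani, 2013). On $\{k<n\}$, all residuals $r_i$ are almost surely nonzero.

Consider the face of the cube
$$F=\partial\|\hat\beta\|_1=\{z\in[-1,1]^p:z_A=s\}.$$
As in Fuchs (2004), a vector $u\in\mathbb R^n$ with $X^Tu\in F$ serves as a dual *certificate*. Substitute $u_i=w_ir_i/(n\lambda)$ in the optimality conditions of (1). We find that $I$ reproduces the Lasso if and only if some certificate supported on $I$ satisfies
$$u_ir_i>0\quad(i\in I),\qquad m(u):=\sum_i\frac{u_i}{r_i}=\frac1\lambda.\tag{2}$$
We call $m(u)$ the *mass* of $u$.

The covariance enters our results through one number,
$$D=\min_{z\in F}z^T\Sigma^{-1}z,\qquad k/C_0\le D\le C_0k.\tag{3}$$
This is a signed version of the effective sparsity associated with the compatibility constant (van de Geer and Bühlmann, 2009). For $\Sigma=I_p$ it equals $k$.

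## 3. Theoretical Properties

Throughout this section, Conditions 1 and 2 hold and $\eta\in(0,1)$ is fixed.

### 3.1. A prescribed block

**Theorem 1.** *Let $I$ be a block of size $N$ chosen independently of the data, where $N\to\infty$ and $N\le\bar N$. Put*
$$L=\log(p/N),\qquad Q=\lambda^2\sum_{i\in I}r_i^{-2},\qquad \Delta_\pm=\frac{1\pm\eta}{2L}-\frac{2D}{N}.$$
*Then, whp,*
$$Q\Delta_->1\quad\Longrightarrow\quad I\text{ reproduces the Lasso}\quad\Longrightarrow\quad Q\Delta_+>1.\tag{4}$$
*If $N/(4DL)$ is bounded away from $1$ whp, then*
$$\mathbb P\big(I\text{ reproduces the Lasso}\mid\hat\beta\big)
=2\Phi\left(\frac{N\lambda}{\sigma}\Big(\frac1{2L}-\frac{2D}N\Big)_+^{1/2}\right)-1+o_P(1).\tag{5}$$

**Remark 1.** There are two barriers. The probability tends to zero if $N\le(4-\eta)DL$, and also if $N=o(\sqrt n)$. It tends to one if $N\ge(4+\eta)DL$ and $N/\sqrt n\to\infty$.

Both barriers come from one constraint. The inactive columns force $\|u\|^2$ to be at most about $1/(2L)$. Reaching $F$ with the signs in (2) uses $2D/N$ of this amount, and carrying the required mass uses a further $1/Q$.

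**Remark 2.** For $\Sigma=I_p$, the first barrier is twice the classical threshold for basis pursuit (Donoho and Tanner, 2009). Conic geometry (Amelunxen et al., 2014) suggests this factor of two, since (2) restricts $u$ to an orthant. That theory does not apply directly, because the face and the orthant both depend on $X$. It also does not account for the mass constraint, which produces the $\sqrt n$ barrier and the nondegenerate limit.

### 3.2. The smallest block

**Theorem 2.** *Let $\rho=\log(p/k)/\log(n/k)$. Then, whp,*
$$\max\{k+1,\ (1-\eta)D\rho\}\ \le\ N^*\ \le\ 1+\max\{k,\ \lceil(1+\eta)D\rho\rceil\}.$$
*In particular, $N^*=k+1$ whp if $(1+\eta)D\rho\le k$ whp. If $k\to\infty$ in probability, then*
$$N^*=(1+o_P(1))\max\Big\{k,\ D\,\frac{\log(p/k)}{\log(n/k)}\Big\}.$$

**Remark 3.** Under our conditions $D/k$ and $\rho$ are bounded, so $N^*$ is always of order $k$. Choosing the block removes both the logarithmic factor and the $\sqrt n$ barrier. In our construction, all observations but one have extreme covariates in a common direction. The remaining observation has the smallest absolute residual in the sample and receives almost all the weight.

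### 3.3. Support sets

Say that $I$ *matches the signs* if $\operatorname{sign}(\hat\beta_{I,w})=\operatorname{sign}(\hat\beta)$ for some weights as in (1).

**Theorem 3.** *The following hold whp.*

*(a) No block of size less than $\max\{k,(1-\eta)D\rho\}$ matches the signs, even if the penalty in (1) may be any positive number.*

*(b) A prescribed block as in Theorem 1 matches the signs if $N\ge(4+\eta)DL$. It does not if $N\le(2-\eta)DL$.*

For the best block, matching every coefficient therefore costs no more, to first order, than matching the signs. For a prescribed block, the $\sqrt n$ barrier concerns only the coefficients.

## 4. Examples

*Independent covariates.* Let $\Sigma=I_p$, $n=p^{\alpha}$ and $k=p^{\gamma+o(1)}$, with $0<\gamma<\min(\alpha,1)$. Theorem 2 gives
$$N^*/k\to\max\Big\{1,\frac{1-\gamma}{\alpha-\gamma}\Big\}.$$
For $n=p^{1/2}$ and $k=p^{1/4}$, the smallest block has about $3k$ observations. For every $\alpha>1$, it has exactly $k+1$.

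*Correlated covariates.* Suppose that the selected variables have positive coefficients and form pairs with correlation $\varrho\in(0,1)$, all other correlations being zero. Then $D=k/(1+\varrho)$. Hence $N^*=k+1$ when $\rho$ stays below $1+\varrho$ by a fixed margin, which permits $n\ll p$.

*The square-root window.* Let $n=p$, $\lambda=a\sigma\sqrt{2\log p/n}$ and $k=o_P(\sqrt n/\log n)$. A prescribed block of size $x\sqrt n$ reproduces the Lasso with limiting probability $\operatorname{erf}(ax)$, for every $\Sigma$ allowed by Condition 1.

## 5. Discussion

A sparse Lasso fit is itself the Lasso fit, at the same penalty, of a weighted subsample whose size is proportional to the number of selected variables. A prescribed block of that size almost never has this property.

The reproducing weights depend on $\hat\beta$, so these results concern representation and do not give a faster way to compute the Lasso. For a prescribed block, (2) is a linear feasibility problem. The upper bound in Theorem 2 is an existence proof, and we do not give a polynomial-time algorithm attaining it. We also do not determine the constant between 2 and 4 in Theorem 3(b).

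## 6. Preliminary Lemmas

By scaling, take $\sigma=1$. Put
$$\hat h=\hat\beta-\beta^*,\qquad \xi=X^Tr/\|r\|,\qquad \Sigma'=(\Sigma^{-1}+\hat h\hat h^T)^{-1}.$$
The first lemma describes how the design depends on the Lasso. Its proof changes variables through the optimality conditions, an idea used for fixed designs by Zhou (2014).

**Lemma 1.** *On $\{1\le k\le n/2\}$, the conditional law of $(r,X)$ given $(\hat\beta,\xi,\|r\|)$ is within total variation distance $C\sqrt{k/n}$ of the law of*
$$r=\|r\|\,\hat e,\qquad X=\hat e\,\xi^T+\Pi\tilde X.\tag{6}$$
*Here $e\sim\mathcal N(0,I_n)$, $\hat e=e/\|e\|$ and $\Pi=I_n-\hat e\hat e^T$. The matrix $\tilde X$ is independent of $e$ and has independent $\mathcal N(0,\Sigma')$ rows.*

The events of interest depend only on $(\hat\beta,r,X)$. By Condition 2 and Lemma 1, it suffices to prove our asymptotic claims in model (6), along an arbitrary sequence of conditioning values with
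$$1\le k\le\bar N,\qquad\|\hat h\|\to0,\qquad\|r\|/\sqrt n\to1.$$
We work in this model from now on. Thus $A,s,k,D$ are nonrandom and $(1-o(1))\Sigma\preceq\Sigma'\preceq\Sigma$. The optimality conditions of the Lasso show that $\xi_A$ is a multiple of $s$ and that $\|\xi\|_\infty\le n\lambda/\|r\|\le C\sqrt{\log p}$.

Write $X=\tilde X+eq^T$, where $q=\xi/\|e\|-\tilde X^Te/\|e\|^2$. Gaussian tail bounds give, whp,
$$r=(1+o(1))e,\qquad \|e\|_\infty+\max_{i,j}|\tilde X_{ij}|\le C\sqrt{\log p},\qquad\|q\|_\infty\le C\sqrt{\log p/n}.\tag{7}$$
In particular, for all $u$ with $O(\bar N)$ nonzero entries,
$$\|X^Tu-\tilde X^Tu\|_\infty=\|q\|_\infty|\langle e,u\rangle|\le p^{-c}\|u\|.\tag{8}$$

**Lemma 2.** *Let $1\le N=O(\bar N)$. There is a standard Gaussian vector $g^*$, independent of $e$, such that whp every certificate with at most $N$ nonzero entries satisfies*
$$\|u\|^2\le\frac{1+o(1)}{2\log(p/N)},\qquad \sqrt D\le\langle g^*,u\rangle_++p^{-c}\sqrt N\|u\|.$$

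The next lemma turns approximate certificates into exact ones. It is a one-sided relative of the quotient property (Wojtaszczyk, 2010).

**Lemma 3.** *Let $I$ be a prescribed block of size $N$, with $ck\log p\le N\le\bar N$. Whp, for every $b\in\mathbb R^p$ there is a vector $d$ supported on $\{i\in I:|e_i|\ge1\}$ such that*
$$d_ie_i\ge0,\qquad\|d\|_1\le C\|b\|,\qquad (X^Td)_A=b_A,\qquad\|X^Td-b\|_\infty\le\frac{C(\log p)^{3/4}}{\sqrt N}\|b\|.$$

Fix $\delta\in(0,1/10)$. Call a vector *flat* if its entries are positive and the largest is at most $1+\delta$ times the smallest.

**Lemma 4.** *Let $\alpha_i\sim\mathcal N(0,I_{N-1})$ and $\zeta_i\sim\mu$, $i\ge1$, be independent, where $\mu$ is a centered Gaussian law on $\mathbb R^p$. Let $K$ be closed, convex and symmetric, with $\mu((1-\delta)K)\ge e^{-C_1N}$. There is $C_2=C_2(\delta,C_1)$ with the following property. For every integer $j\ge1$, with probability at least $1-(4/5)^j$, the first $j\lceil C_2N\log(2N)\rceil$ indices contain a set $I$ of size $N$ carrying a flat unit vector $v$ with*
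$$\sum_{i\in I}v_i\alpha_i=0,\qquad\sum_{i\in I}v_i\zeta_i\in K.$$

Both of our constructions aim at the same point of $F$. Let $z^*$ attain (3), and define $z_A=s$ and $z_{A^c}=(1-\delta)z^*_{A^c}$. Put $D'=z^T\Sigma'^{-1}z$ and $B=\{j:|z_j|>\delta\}$. Since $\|z^*\|^2\le C_0D$,
$$D\le D'\le(1+o(1))(1+C_0\delta)^2D,\qquad A\subseteq B,\qquad |B|\le Ck.\tag{9}$$
The vector $g=\tilde X\Sigma'^{-1}z/\sqrt{D'}$ is standard Gaussian. Gaussian regression gives
$$\tilde X=gz^T/\sqrt{D'}+W,\tag{10}$$
where $W$ is independent of $(e,g)$ and has i.i.d. centered Gaussian rows with covariance at most $\Sigma$.

## 7. Proofs of the Main Results

### 7.1. Proof of Theorem 1

For $i\in I$, put $\tau_i=\operatorname{sign}(e_i)$, $\gamma_i=(\tau_ig_i)_+$ and $\psi_i=1/|e_i|$. The variables $e_i^{-2}$ have the Lévy distribution, which is stable of index $1/2$. Hence $N^2/\|\psi\|^2\sim\chi_1^2$. Truncation gives $\sum_i\psi_i=O_P(N\log N)$. Therefore
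$$\|\gamma\|^2=(1+o_P(1))\frac N2,\qquad\langle\gamma,\psi\rangle=O_P(N\log N),\qquad\frac{\langle\gamma,\psi\rangle}{\|\gamma\|\|\psi\|}=o_P(1).\tag{11}$$
The same holds for $\gamma_i^*=(\tau_ig_i^*)_+$.

**Step I: Necessity.** Let $u$ be a certificate satisfying (2), and let $|u|$ be its vector of absolute values. Then $\langle g^*,u\rangle\le\langle\gamma^*,|u|\rangle$. Lemma 2 and the mass constraint give
$$\sqrt{\frac{2D}N}\le\frac{\langle\gamma^*,|u|\rangle}{\|\gamma^*\|}+o_P(1)\|u\|,\qquad \frac1{\sqrt Q}=\frac{\langle\psi,|u|\rangle}{\|\psi\|}.$$
By (11), the two directions are asymptotically orthogonal. Uniformly over such $u$,
$$\frac{2D}N+\frac1Q\le(1+o_P(1))\|u\|^2\le\frac{1+o_P(1)}{2L}.$$
This proves the second implication in (4).

**Step II: Two certificates.** Suppose that $\Delta_->0$. Then $N\ge4DL\ge ck\log p$. Define vectors supported on $I$ by
$$u_i^0=\sqrt{D'}\,\frac{\tau_i\gamma_i}{\|\gamma\|^2},\qquad u_i^1=u_i^0+\sqrt{\Delta_-}\,\frac{\tau_i\psi_i}{\|\psi\|}.$$
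Let $u$ be either of them, and take $\delta$ sufficiently small in terms of $\eta$ and $C_0$. By (9) and (11), whp
$$\|u\|^2\le(1+o(1))(2D'/N+\Delta_-)\le\frac{1-\eta/2}{2L}.\tag{12}$$
Also $\langle g,u^0\rangle=\sqrt{D'}$, while $\langle g,u^1\rangle-\sqrt{D'}\sim\mathcal N(0,\Delta_-)$.

Let $\zeta$ be the point nearest to $W^Tu$ in the set $\{\zeta:\zeta_B=0,\ \|\zeta\|_\infty\le1-2\delta\}$. Given $(e,g)$, each coordinate of $W^Tu$ is centered Gaussian with variance at most $\|u\|^2$. For $V\sim\mathcal N(0,\nu)$ and $x\ge0$, we have $\mathbb E(|V|-x)_+^2\le\nu e^{-x^2/(2\nu)}$. Thus, on the event (12),
$$\mathbb E\big[\|W^Tu-\zeta\|^2\mid e,g\big]\le\frac{Ck}L+pe^{-(1+\eta/4)L}=\frac{Ck}L+Ne^{-\eta L/4}\le\frac{CN}{\log^2p}.$$

Regard $q_A$ and $q_{A^c}$ as vectors padded with zeros, and set
$$b=\zeta-W^Tu-\Big(\frac{\langle g,u\rangle}{\sqrt{D'}}-1\Big)z-\langle e,u\rangle q_A.$$
The term containing $z$ has norm $O_P(L^{-1/2})$. By (8), the last term has norm at most $p^{-c}\sqrt k$. Hence $\|b\|=O_P(\sqrt N/\log p)$. By (10),
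$$X^Tu+b=z+\zeta+\langle e,u\rangle q_{A^c}.$$
The right side equals $s$ on $A$, and its other entries are at most $1-\delta+o(1)$ in absolute value.

Apply Lemma 3 to $b$. The resulting error vanishes on $A$ and is $O_P((\log p)^{-1/4})$ elsewhere. So $u+d$ is a certificate whp. Denote the two certificates obtained in this way by $\bar u^0$ and $\bar u^1$. For every $i\in I$, they satisfy $\bar u_i^0r_i\ge0$ and $\bar u_i^1r_i>0$.

**Step III: The mass.** By (7), (11) and Lemma 3,
$$m(\bar u^0)=O_P(\sqrt k\log N+\sqrt N)=o_P(1/\lambda),\qquad m(\bar u^1)\ge\frac{\sqrt{Q\Delta_-}}\lambda.\tag{13}$$
If $Q\Delta_->1$, a strict convex combination of the two certificates has mass $1/\lambda$ and satisfies (2). This completes the proof of (4).

Finally, $(N\lambda)^2/Q=(1+o_P(1))N^2/\|\psi\|^2$ converges in law to $\chi_1^2$. Let $\Delta=1/(2L)-2D/N$. If $N/(4DL)\le1-c$, then $\Delta_+<0$ for small $\eta$. If $N/(4DL)\ge1+c$, then $\Delta_\pm=(1+O(\eta))\Delta$. Since $\sup_x|\Phi((1+t)x)-\Phi(x)|\to0$ as $t\to0$, letting $\eta\downarrow0$ in (4) proves (5). ∎

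### 7.2. Proof of Theorem 2

**Step I: At least $k+1$ observations are needed.** This step takes place in the original model. Fix $I,A,s$ with $1\le k<n$. If $|I|<k$, then almost surely $s$ is outside the row space of $X_{I,A}$, so $I$ carries no certificate.

If $|I|=k$, then $X$ and $s$ determine the only possible certificate $u$. The residual corresponding to $(A,s)$ is
$$r=\big(I_n-X_A(X_A^TX_A)^{-1}X_A^T\big)Y+n\lambda X_A(X_A^TX_A)^{-1}s.$$
For almost every $X$, each $r_i$ is a nonconstant affine function of $Y$. Thus $m(u)$ is a rational function of $Y$ that tends to zero along a generic ray. It equals $1/\lambda$ with probability zero. A finite union over $I,A,s$ gives $N^*\ge k+1$.

**Step II: At least $(1-\eta)D\rho$ observations are needed.** Return to model (6). Let $N=\lfloor(1-\eta)D\rho\rfloor$ and assume $N\ge1$, so that $N\asymp k$. Gaussian concentration and a union bound give, whp,
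$$\max_{|I|=N}\|g_I^*\|\le\sqrt N+\sqrt{2N\log(3n/N)}+(\log p)^{1/4}=(1+o(1))\sqrt{2N\log(n/k)}.$$
By Lemma 2, a certificate with at most $N$ nonzero entries would imply $D\le(1+o(1))N/\rho$. Hence whp no such certificate exists.

**Step III: Separating the equality constraints.** For the upper bound, now let $N=\max\{k,\lceil(1+\eta)D\rho\rceil\}$. Again $N\asymp k$.

Let the $k-1$ columns of $H$ be a $\Sigma'$-orthonormal basis of $\{h\in\mathbb R^p:h_{A^c}=0,\ s^Th_A=0\}$. The matrix $\tilde G=\tilde XH$ has independent standard Gaussian entries. It is independent of $g$ because $H^Tz=0$. We can therefore refine (10) to
$$\tilde X=gz^T/\sqrt{D'}+\tilde GH^T\Sigma'+Z.$$
Here $Z$ is independent of $(e,g,\tilde G)$, and its rows are i.i.d. with a centered Gaussian law $\mu$ of covariance at most $\Sigma$.

Since $H^T\xi=0$, we have $G:=XH=\Pi\tilde G$. Consequently,
$$X=X^\circ+GH^T\Sigma',\qquad X^\circ=gz^T/\sqrt{D'}+Z+eq'^T,$$
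where $q'=\xi/\|e\|-(gz^T/\sqrt{D'}+Z)^Te/\|e\|^2$. The bounds (7) and (8) also hold with $X^\circ$, $gz^T/\sqrt{D'}+Z$ and $q'$ in place of $X$, $\tilde X$ and $q$.

Put $a=X_A^\circ s/k$. This vector depends only on $(e,g,Z)$. Since $s^T\Sigma_{AA}s\le C_0k$, it satisfies $\|a\|_\infty\le C\sqrt{\log p/k}$ whp. By the definition of $H$,
$$G^Tv=0\quad\Longrightarrow\quad X^Tv=X^{\circ T}v\ \text{ and }\ X_A^Tv=\langle a,v\rangle s.\tag{14}$$

**Step IV: Choosing $N$ observations.** Define $t$ by $n(1-\Phi(t))=N\log^3p$, so that $t^2\sim2\log(n/k)$. Let
$$J=\{i:g_i\ge t,\ e_i\ge1\},\qquad T=\frac{\sqrt{2\log(p/k)}}{1-3\delta},$$
$$K=\{\zeta:\ |\zeta_j|\le\delta T/4\text{ for }j\in B,\quad|\zeta_j|\le(1-2\delta)T\text{ for }j\notin B\}.$$
Whp $|J|\le2N\log^3p$. For large $p$, Šidák's inequality and (9) give
$$\mu((1-\delta)K)\ge2^{-|B|}(1-k/p)^p\ge e^{-CN}.$$
Write $G_i$ and $Z_i$ for rows. We claim that whp some $I\subseteq J$ of size $N$ carries a flat unit vector $v$ with
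$$\sum_{i\in I}v_iG_i=0,\qquad\sum_{i\in I}v_iZ_i\in K.\tag{15}$$

The rows of $G$ are dependent, but (15) involves $G$ only through its column space $E$. By rotation invariance, $(E,e)$ can be generated as follows. Let $E$ be the column space of a standard Gaussian $n\times(k-1)$ matrix $G'$. Project an independent standard Gaussian vector $e'$ onto $E^\perp$, and rescale it to have an independent $\chi_n$ length. The result is $e$.

The projection of $e'$ onto $E$ is rotation invariant with length $\chi_{k-1}$. Its largest absolute entry is therefore $O_P(\sqrt{k\log n/n})=o_P(1)$. The rescaling factor tends to one. Hence, whp,
$$J\supseteq J':=\{i:g_i\ge t,\ e_i'\ge2\},\qquad |J'|\ge cN\log^3p.$$
Given $(g,e')$, the pairs $(G_i',Z_i)$ for $i\in J'$ are i.i.d. Append $N-k$ independent standard Gaussian coordinates to each $G_i'$ and apply Lemma 4 with $j\asymp\log^2p$. This proves the claim.

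**Step V: Adding one observation to carry the mass.** Let $i_0$ minimize $|e_i|$. Whp $|e_{i_0}|\le(\log n)/n$, and in particular $i_0\notin J$. Set
$$f_i=\frac1{r_i}-\frac{a_i}\lambda\quad(i\in J\cup\{i_0\}),\qquad \kappa_i=-\frac{f_i}{f_{i_0}}\quad(i\in J).$$
Whp $|f_i|\le C\sqrt{n/k}$ on $J$ and $|f_{i_0}|\ge cn/\log n$. Therefore
$$\|\kappa\|^2\le C(\log p)^5/n.\tag{16}$$

Define $G_i^\sharp=G_i+\kappa_iG_{i_0}$ for $i\in J$, and condition on $(e,g,Z)$. The columns of $G_J$ are i.i.d. centered Gaussian, and so are those of $G_J^\sharp$. Their respective covariances are
$$\Omega=I_{|J|}-\hat e_J\hat e_J^T,\qquad
\Omega^\sharp=\Omega+(1-\hat e_{i_0}^2)\kappa\kappa^T-\hat e_{i_0}(\kappa\hat e_J^T+\hat e_J\kappa^T).$$
Whp $\Omega\succeq I_{|J|}/2$ and $\|\Omega^\sharp-\Omega\|_F\le C(\log p)^5/n$. By Pinsker's inequality, the two matrix laws are within total variation distance $C\sqrt k(\log p)^5/n=o(1)$. Thus (15) also holds whp with $G^\sharp$ in place of $G$.

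Take such a pair $I,v$, and put $\theta=\sum_{i\in I}g_iv_i/\sqrt{D'}$. Flatness gives $v_i\ge1/((1+\delta)\sqrt N)$. By (9) and the choice of $N$, for sufficiently small $\delta$,
$$\theta\ge\frac{t\sqrt N}{(1+\delta)\sqrt{D'}}\ge T.$$
Extend $v$ by $v_{i_0}=\sum_{i\in I}\kappa_iv_i$ and by zero elsewhere. Then $G^Tv=0$ and $\sum_if_iv_i=0$. By (7), (8), (14) and (16),
$$\|X^Tv-\theta z-\zeta\|_\infty=o(1)\quad\text{for some }\zeta\in K.$$

On $A$, the vector $X^Tv$ equals $\theta's$, where $\theta'=\langle a,v\rangle\ge(1-\delta/3)\theta$. Its entries are at most $(1-3\delta/4)\theta+o(1)$ in absolute value on $B\setminus A$, and at most $(1-\delta)\theta+o(1)$ outside $B$. Hence $u=v/\theta'$ is a certificate. Its mass is exactly
$$m(u)=\langle a,u\rangle/\lambda=1/\lambda.$$
For $i\in I$ we have $u_ir_i>0$, and $\sum_{i\in I}u_i/r_i\le C\sqrt N=o(1/\lambda)$. It follows that $u_{i_0}/r_{i_0}>0$ as well. By (2), the block $I\cup\{i_0\}$ reproduces the Lasso. ∎

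### 7.3. Proof of Theorem 3

A block that matches the signs at any positive penalty carries a certificate. Part (a) therefore follows from Steps I and II of Section 7.2.

For a prescribed block, $\|g_I^*\|^2=(1+o_P(1))N$. If it carries a certificate, Lemma 2 gives $D\le(1+o_P(1))N/(2L)$. This proves the negative assertion in (b).

Now let $N\ge(4+\eta)DL$, and apply the construction of Section 7.1 with a smaller value of $\eta$. By (13), a convex combination $u$ of $\bar u^0$ and $\bar u^1$ has $m(u)<1/\lambda$ and $u_ir_i>0$ throughout $I$.

Fix $j\in A$ and replace $\hat\beta_j$ by $\hat\beta_j+xs_j$, where $x\ge0$. This preserves the sign vector, and hence $F$. The residuals become $r_i-xs_jX_{ij}$. By (7), whp $s_jX_{ij}r_i>0$ for some $i\in I$, so some residual in $I$ eventually vanishes. Up to the first such value of $x$, the function
$$x\mapsto\sum_{i\in I}\frac{u_i}{r_i-xs_jX_{ij}}$$
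is continuous, and it tends to $+\infty$ there. It therefore equals $1/\lambda$ at an earlier point. At that point, (2) shows that the modified coefficient vector is a weighted sub-Lasso. ∎

## 8. Proofs of Lemmas

### 8.1. Proof of Lemma 1

Fix $A$ and $s$. The Lasso has this signed support exactly when $Y=X_Ab+r$, where
$$\operatorname{sign}(b)=s,\qquad X_A^Tr=n\lambda s,\qquad\|X^Tr\|_\infty\le n\lambda.\tag{17}$$
For fixed $X$, this parametrization gives $dY=\det(X_A^TX_A)^{1/2}\,db\,\mathcal H(dr)$. Here $\mathcal H$ denotes Lebesgue measure on the affine space defined by $X_A^Tr=n\lambda s$.

The map $(X_A,r)\mapsto X_A^Tr$ has Jacobian $\det(X_A^TX_A)^{1/2}$ in $r$ and Jacobian $\|r\|^k$ in $X_A$. Disintegrating Lebesgue measure in the two possible orders gives
$$\det(X_A^TX_A)^{-1/2}\,\mathcal H(dr)\,dX_A=\|r\|^{-k}\,\mathcal H(dX_A)\,dr.$$
This holds on almost every level set, and by continuity on the level set in (17). On the set (17), the law of $(b,r,X)$ is therefore proportional to
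$$\det(X_A^TX_A)\,\|r\|^{-k}\exp\Big\{-\tfrac12\operatorname{tr}(X\Sigma^{-1}X^T)-\tfrac12\|r+X\hat h\|^2\Big\}\,db\,dr\,\mathcal H(dX_A)\,dX_{A^c}.$$

Put $\hat e=r/\|r\|$ and write $X=\hat e\xi^T+\Pi X$. The constraints (17) do not involve $\Pi X$. The part of the exponent that does is $-\frac12\operatorname{tr}(\Pi X\Sigma'^{-1}X^T\Pi)$. Thus, given $(\hat\beta,r,\xi)$, the matrix $\Pi X$ has the law of $\Pi\tilde X$ tilted by
$$\det(V+\xi_A\xi_A^T),\qquad V=\tilde X_A^T\Pi\tilde X_A.$$
Moreover, $\hat e$ is uniform given $(\hat\beta,\xi,\|r\|)$, by the rotation invariance of $(X,\varepsilon)$.

The matrix $V$ is Wishart with $n-1$ degrees of freedom. Whiten it, and rotate $\xi_A$ onto the last coordinate axis. By Bartlett's decomposition, the tilt is proportional to
$$(\chi_{n-k}^2+x)\prod_{i=1}^{k-1}\chi_{n-i}^2$$
for a constant $x\ge0$, with independent factors. The ratio of its second moment to its squared mean is at most
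$$\prod_{i=1}^k\Big(1+\frac2{n-i}\Big)=1+O(k/n).$$
The Cauchy–Schwarz inequality gives the total variation bound. ∎

### 8.2. Proof of Lemma 2

Let $M=N\lceil\log^2p\rceil$, and choose $M$ disjoint groups of $\lfloor p/M\rfloor$ coordinates. For $x\in\mathbb R^p$, let $f(x)$ be the average over the groups of the largest entry of $x$ in the group. Then $f(x)\le\|x\|_\infty$, and $f$ is $M^{-1/2}$-Lipschitz.

Let $x\sim\mathcal N(0,\Sigma')$ and fix a small $\epsilon>0$. Each row of $\Sigma'$ has at most $C_0^2/\epsilon^2$ entries exceeding $\epsilon$ in absolute value. Every group therefore contains a fixed positive fraction of coordinates whose pairwise covariances are at most $\epsilon$. Their variances are $1-o(1)$. Apply the Sudakov–Fernique inequality and let $\epsilon\downarrow0$ to obtain
$$\mathbb Ef(x)\ge(1-o(1))\sqrt{2\log(p/N)}.$$
Gaussian concentration gives $\mathbb P(f(x)<\mathbb Ef(x)-1)\le e^{-M/(2C_0)}$.

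Take a $1/p$-net of the unit sphere on each set of $N$ observations. The union of these nets has at most $(3np)^N=e^{O(N\log p)}$ points. For each of them, $\tilde X^Tu\sim\mathcal N(0,\Sigma')$, so a union bound applies. By (7), the approximation error is at most $C\sqrt{N\log p}/p$. Together with (8), this shows that whp
$$\|X^Tu\|_\infty\ge(1-o(1))\sqrt{2\log(p/N)}\,\|u\|$$
for all $u$ with at most $N$ nonzero entries. The first assertion follows.

For the second, put $\omega=\Sigma^{-1}z^*$. Optimality in (3) gives $\langle\omega,z'\rangle\ge D$ for all $z'\in F$, and $\omega_j=0$ whenever $|z_j^*|<1$. Thus $\omega$ has at most $\|z^*\|^2\le Ck$ nonzero entries, and $\|\omega\|_1\le Ck$.

Define $g^*=\tilde X\omega/(\omega^T\Sigma'\omega)^{1/2}$, and note that $\omega^T\Sigma'\omega\le D$. By (7), every certificate under consideration satisfies
$$D\le\langle X\omega,u\rangle\le\sqrt D\,\langle g^*,u\rangle_++\frac{Ck\log p}{\sqrt n}\sqrt N\|u\|.$$
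Divide by $\sqrt D$ and use $k\le\bar N$. ∎

### 8.3. Proof of Lemma 3

Let $I'=\{i\in I:|e_i|\ge1\}$. Whp $|I'|\ge N/4$. Write $\tau_i=\operatorname{sign}(e_i)$. Given $e$, the vectors $\tau_i\tilde x_i$ are i.i.d. $\mathcal N(0,\Sigma')$. Consider the norm
$$\nu(h)=\sqrt k\,\|h_A\|+\sqrt{\log p}\,\|h_{A^c}\|_1.$$
The expected dual norm of a $\mathcal N(0,\Sigma')$ vector is bounded. Symmetrization and contraction therefore give
$$\mathbb E\sup_{\nu(h)\le1}\Big|\sum_{i\in I'}\big\{(\tau_i\tilde x_i^Th)_+-\mathbb E(\tau_i\tilde x_i^Th)_+\big\}\Big|\le C\sqrt N.$$
By Markov's inequality, this supremum is whp at most $\sqrt N(\log p)^{1/4}$. Each expectation inside the sum is at least $c\|h\|$. By (7), replacing $\tilde x_i$ by $x_i$ changes the sum by at most
$$CN(\log p)n^{-1/2}\|h\|_1\le\sqrt N\,\nu(h).$$
Since $\sqrt{Nk}(\log p)^{1/4}=o(N)$, we conclude that whp, for all $h$,
$$\sum_{i\in I'}(\tau_ix_i^Th)_++2\sqrt N(\log p)^{3/4}\|h_{A^c}\|_1\ge cN\|h\|.$$
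The left side is the support function of the compact convex set
$$\Big\{\sum_{i\in I'}t_i\tau_ix_i+y:\ 0\le t_i\le1,\ y_A=0,\ \|y\|_\infty\le2\sqrt N(\log p)^{3/4}\Big\}.$$
This set thus contains the Euclidean ball of radius $cN$. For $b\ne0$, represent $cNb/\|b\|$ as one of its points and take $d_i=t_i\tau_i\|b\|/(cN)$. For $b=0$, take $d=0$. ∎

### 8.4. Proof of Lemma 4

We use the following theorem of Frankston et al. (2021, Theorems 1.1 and 1.6), which builds on Alweiss et al. (2021).

> There is a universal constant $C_*$ with the following property. Let $\mathcal A$ be a nonempty family of $N$-element subsets of a finite set. Suppose that every set $U$ is contained in at most a fraction $x^{|U|}$ of the members of $\mathcal A$. Retain each point independently with probability $\min\{1,C_*x\log(2N)\}$. Then the retained set contains a member of $\mathcal A$ with probability at least $1/2$.

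Let $\mathcal E$ be the event that the first $N$ indices carry the required vector. Almost surely, the solutions of $\sum_{i\le N}v_i\alpha_i=0$ form a line, and this line is uniformly distributed. Let $\pi_j$ be the probability that a uniform line in $\mathbb R^j$ contains a flat vector. Then
$$\mathbb P(\mathcal E)=\pi_N\,\mu(K).$$

**Step I: Conditioning on some of the rows.** We show that there is $\Lambda=\Lambda(\delta,C_1)\ge1$ such that, almost surely,
$$\mathbb P\big(\mathcal E\mid(\alpha_i,\zeta_i)_{i\le\ell}\big)\le\Lambda^\ell\,\mathbb P(\mathcal E),\qquad1\le\ell\le N.\tag{18}$$

First, $\pi_1=1$ and $\pi_{j+1}\ge c\pi_j$. To see this, condition a standard Gaussian vector in $\mathbb R^j$ on being flat. Its length is independent of its direction, so with probability bounded below its smallest entry $y$ lies in $[1/4,2]$. An additional coordinate in $[y,(1+\delta)y]$ preserves flatness, and this has probability at least $c$. In particular $\mathbb P(\mathcal E)\ge(ce^{-C_1})^N$, which proves (18) for $\ell=N$.

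Now fix the first $\ell<N$ rows. Almost surely $\alpha_1,\dots,\alpha_\ell$ are linearly independent, so the last $N-\ell$ coordinates of $v$ are not all zero. By rotation invariance of the remaining rows, they span a uniform line. Hence the conditional probability that a flat unit vector $v$ exists is at most $\pi_{N-\ell}\le c^{-\ell}\pi_N$.

Given also all the $\alpha_i$, Anderson's inequality bounds the probability of $\sum_iv_i\zeta_i\in K$ by $\mu(yK)$, where $y=(1-\sum_{i\le\ell}v_i^2)^{-1/2}$. If $\ell\le N/4$, flatness gives $v_i^2\le2/N$ and $y\le1+2\ell/N$. The function $y\mapsto\log\mu(yK)$ is concave, by log-concavity of $\mu$. Therefore
$$\log\frac{\mu(yK)}{\mu(K)}\le\frac{y-1}\delta\log\frac{\mu(K)}{\mu((1-\delta)K)}\le\frac{2C_1\ell}\delta.$$
If $\ell>N/4$, the same logarithm is at most $C_1N\le4C_1\ell$. This proves (18).

**Step II: Passing to a finite family.** Keep $N,\mu,K$ fixed and draw $M$ rows, where $M\to\infty$. Let $\mathcal A$ consist of the $N$-element sets of indices on which $\mathcal E$ occurs.

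For $|U|=\ell<N$, the fraction of the extensions of $U$ that belong to $\mathcal A$ is, given the rows in $U$, a bounded U-statistic. By Hoeffding's inequality, it deviates from its conditional mean by more than $\mathbb P(\mathcal E)/2$ with probability exponentially small in $M$. There are only polynomially many sets $U$. With probability tending to one, $|\mathcal A|\ge\frac12\mathbb P(\mathcal E)\binom MN$, and (18) gives
$$\frac{|\{I\in\mathcal A:U\subseteq I\}|}{|\mathcal A|}\le4\Lambda^\ell\frac{\binom{M-\ell}{N-\ell}}{\binom MN}\le\Big(\frac{4\Lambda N}M\Big)^\ell$$
for every nonempty $U$. For $\ell=N$, this uses $\Lambda^N\mathbb P(\mathcal E)\ge1$.

Apply the quoted theorem. The retained set has expected size $R=4C_*\Lambda N\log(2N)$, and its size exceeds $4R$ with probability at most $1/4$. Given its size, its rows form an i.i.d. sample. Letting $M\to\infty$, we see that $\lceil4R\rceil$ independent rows contain the required set with probability at least $1/4$. Using $j$ disjoint batches completes the proof. ∎
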